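\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{Complete Alternance and the First Order Growth Constant in Semidefinite Minimax and Chebyshev Problems}
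\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A complete alternance is a collection of $d+1$ active gradients that certifies first order growth in a minimax
problem with $d$ variables. We ask what fraction of the growth constant such a collection can certify. For general
minimax problems no positive fraction can be guaranteed, even when $d = 2$ and a complete alternance exists. We prove
that semidefinite problems behave differently. In minimisation of the largest eigenvalue, in Chebyshev approximation
in the spectral norm, and in nonlinear semidefinite programming under Robinson's constraint qualification, some
complete alternance always certifies the fraction $c/\min\{m,d\}^2$, simultaneously for all norms on $\R^d$. Here
$m$ is the multiplicity of the active eigenvalue and $c > 0$ is an absolute constant. An example shows that the worst
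case for multiplicity $m$ has exactly the order $m^{-2}$. In geometric terms, the result is a quantitative Steinitz
theorem for quadratic images of the sphere with $d+1$ points instead of $2d$.
\end{abstract}

\section{Introduction}

Alternance conditions reduce optimality in a minimax problem to the signs of finitely many determinants. They go back
to Chebyshev's theorem on best uniform approximation, and they are used both in numerical methods \cite{ConnLi} and
in the theory of augmented Lagrangians \cite{Dolgopolik17}. Dolgopolik \cite{Dolgopolik20} developed these conditions
for problems with cone constraints, including semidefinite ones. He proved that a \textit{complete} alternance, which
consists of $d+1$ vectors in a problem with $d$ variables, implies the first order growth condition
$F(x) \ge F(x_*) + \rho |x - x_*|$, and that the converse is false. He also introduced \textit{generalised}
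alternances, which may contain convex combinations of active gradients, and proved the converse for them under
additional assumptions.

These results are qualitative, whereas error estimates depend on the value of $\rho$ (in approximation theory its
counterpart is the strong unicity constant \cite{KrooPinkus}). A complete alternance defines a subproblem with only
$d+1$ smooth functions, and what it certifies is the growth constant of that subproblem. It is therefore natural to
ask how much of the constant $\rho$ the best complete alternance retains. This question does not seem to have been
considered before.

The closest earlier work concerns the quantitative Steinitz theorem of B\'ar\'any, Katchalski and Pach \cite{BKP}.
Ivanov and Nasz\'odi \cite{IvanovNaszodi} proved that if the convex hull of a set in $\R^d$ contains the unit ball,
then the convex hull of some $2d$ of its points contains the concentric ball of radius $1/(6d^2)$. For arbitrary sets
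the number $2d$ cannot be lowered, so that no theorem of this kind produces a complete alternance when $d \ge 2$. In
the semidefinite case the active gradients form the image of a sphere under a quadratic mapping. The theorems of
Barvinok \cite{Barvinok} and Pataki \cite{Pataki} represent a single point of the convex hull of such a set by few of
its elements, but they do not provide a simplex around that point.

Our main result (Theorem~\ref{thm:Main}) states that for quadratic images of the sphere in $\R^m$ one can always
select $d+1$ points and lose only a factor $O(\min\{m,d\}^2)$. Thus, the loss is polynomial in the number of variables
however large the matrices are. Its order $m^2$ in the multiplicity is optimal (Corollary~\ref{cor:Sharp}). We do not
determine the optimal order in terms of $d$ alone, which lies between $d$ and $d^2$.

The proofs use several known devices. Maximisation of a determinant is the idea behind Auerbach bases, and it is
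applied to the selection of vertices in \cite{AAK,IvanovNaszodi}. Rotations of rank-one decompositions are standard in
quadratic optimisation \cite{SturmZhang}. We also use the characteristic function of a cone as a barrier
\cite{Guler}, an exchange argument from optimal design \cite{MSTX}, and the barrier method of Batson, Spielman and
Srivastava \cite{BSS}. The steps that appear to be new are a dimension-free estimate of the entries of a matrix by its
diagonal (Lemma~\ref{lem:Entries}), the extremal problem of Section~\ref{subsect:Small}, and a rank reduction that
preserves norms up to a constant (Proposition~\ref{prp:Rank}).

Section~\ref{sect:General} introduces the quality of an alternance and studies it for general minimax problems. The
main theorem is proved in Section~\ref{sect:Quadratic}. In Section~\ref{sect:Applications} it is applied to three
classes of semidefinite problems and is shown to be sharp.

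\section{Growth constants certified by an alternance}
\label{sect:General}

Below, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and the $\ell_1$ norms of a vector, while $\|\cdot\|$ and
$\|\cdot\|_F$ are the spectral and the Frobenius norms of a matrix. The space $\Sym^m$ of real symmetric
$m \times m$ matrices carries the inner product $\trace(XY)$, and $\diag X \in \R^m$ is the diagonal of $X$.

\subsection{The quality of an alternance}

Let $F(x) = \max_{\omega \in W} f(x,\omega)$, $x \in \R^d$, where $W$ is compact and both $f$ and $\nabla_x f$ are
continuous. Fix a point $x_*$ and denote
$$
  \cV = \big\{ \nabla_x f(x_*,\omega) \bigm| f(x_*,\omega) = F(x_*) \big\}, \quad
  \cD = \co \cV = \partial F(x_*), \quad \cD_0 = \cD \cap (-\cD).
$$
For a norm $\nu$ on $\R^d$ define \textit{the growth constant} at $x_*$ by
$$
  \rho_\nu = \liminf_{x \to x_*} \frac{F(x) - F(x_*)}{\nu(x - x_*)}.
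$$
In a constrained problem $x$ ranges over feasible points. The first order growth condition means that
$\rho_\nu > 0$. The Hadamard derivative of $F$ at $x_*$ is the support function of $\cD$. Hence in the unconstrained
case one has $\rho_\nu \ge r > 0$ iff $\cD$ contains the ball of radius $r$ of the dual norm
(cf.~\cite[Sects.~2.1, 2.2]{Dolgopolik20}). For the rest of this section $\cV$ may be any compact set with
$0 \in \interior \cD$.

Vectors $V_1, \ldots, V_{d+1} \in \cV$ form \textit{a complete alternance}, if the $d+1$ determinants obtained by
deleting one column of $[V_1, \ldots, V_{d+1}]$ are nonzero and alternate in sign. By Cramer's rule this is equivalent
to the inclusion $0 \in \interior\co\{V_1, \ldots, V_{d+1}\}$. If the vectors are only required to lie in $\cD$, the
alternance is called \textit{generalised} \cite[Sect.~2.3]{Dolgopolik20}.

\begin{definition}
A (generalised) complete alternance $V_1, \ldots, V_{d+1}$ \textit{has quality} $\theta > 0$, if
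$$
  \theta \cD_0 \subseteq \co\{ V_1, \ldots, V_{d+1} \}.
$$
\end{definition}

Let $V_j = \nabla_x f(x_*,\omega_j)$ with active indices $\omega_j$. Every ball centred at zero that lies in $\cD$
lies in $\cD_0$, and $\cD_0$ is itself the unit ball of a norm. Therefore the alternance has quality $\theta$ iff for
\textit{every} norm $\nu$ the function $\max_j f(\cdot,\omega_j)$ has growth constant at least $\theta\rho_\nu$ at
$x_*$.

Denote by $\sigma(h) = \max_{x \in \cD_0} \langle h, x \rangle$ the support function of $\cD_0$. All our lower bounds
will be obtained from the following criterion.

\begin{lemma} \label{lem:Criterion}
Let $V_1, \ldots, V_{d+1} \in \cD$ and $t_j \ge 0$ satisfy $\sum_j t_j \le 1$ and $\sum_j t_j V_j = 0$. If
$\sigma(h) \le L \sum_j t_j |\langle h, V_j \rangle|$ for all $h$, then these vectors form a generalised complete
alternance of quality $1/(2L)$.
\end{lemma}

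\begin{proof}
For $h \ne 0$ one has
$0 < \sigma(h) \le 2L \sum_j t_j \max\{ 0, \langle h, V_j \rangle \} \le 2L \max_j \langle h, V_j \rangle$.
This inequality between support functions is the required inclusion.
\end{proof}

There are two obstructions to high quality. The first one is the classical asymmetry of a simplex.

\begin{proposition} \label{prp:Upper}
If $\cD = -\cD$ and a generalised complete alternance has quality $\theta$, then $\theta \le 1/d$.
\end{proposition}

\begin{proof}
Let $t_j$ be the barycentric coordinates of zero. The point $-\theta V_j$ lies in the simplex, so that its $j$th
coordinate $(1+\theta)t_j - \theta$ is nonnegative. Summation over $j$ gives $1 + \theta \ge (d+1)\theta$.
\end{proof}

The second obstruction is the shape of the set $\cV$.

\begin{example} \label{ex:Astroid}
Let $k \ge 3$ be odd, $d = 2$, $W = [0, 2\pi]$, $x_* = 0$, and
$f(x,\omega) = x^{(1)} \cos^k \omega + x^{(2)} \sin^k \omega$. For every $k$ the set $\cD$ is the unit
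$\ell_1$ ball, and the indices $0$, $\pi/2$, $5\pi/4$ give a complete alternance. However, the best quality tends to
zero as $k \to \infty$. Indeed, every point of $\cV$ is within $2^{-k/2}$ of a coordinate axis. If the quality stayed
bounded below along a subsequence, then in the limit one would obtain a triangle with vertices on the axes and with
zero in its interior. This is impossible, since two of the vertices lie on the same axis. \qed
\end{example}

Thus, no bound in terms of $d$ holds even when $\cV$ is a connected algebraic curve.

\subsection{Generalised alternance}

The second obstruction disappears as soon as a single vector may be taken from $\cD$. This follows from the first
part of the next lemma. The second part will be needed for the main theorem.

\begin{lemma} \label{lem:Barrier}
Let $n \in \{ d, 2d \}$. There exist $V_0 \in \cD$, $V_1, \ldots, V_n \in \cV$, and $t_0, \ldots, t_n \ge 0$ such that
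$\sum_{j=0}^n t_j = 1$, $\sum_{j=0}^n t_j V_j = 0$, and for all $h \in \R^d$ one has:
\begin{enumerate}
\item $\sigma(h) \le (8d+4) \sum_{j=1}^n t_j |\langle h, V_j \rangle|$, if $n = d$;
\item $\sigma(h) \le 16 d \big( \sum_{j=1}^n t_j^2 \langle h, V_j \rangle^2 \big)^{1/2}$, if $n = 2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK = \{ (t,tx) \mid t \ge 0, \: x \in \cD \} \subset \R^{d+1}$, and let $\cK_0 \subseteq \cK$ be defined in the
same way with $x \in \cV$. For $v = (t,tx)$ write $\bar v = tx$, and put $e = (1,0) \in \interior \cK$. Let
$\cK^+ = \{ y \mid \langle y, v \rangle \ge 0 \ \forall v \in \cK \}$. The characteristic function
$$
  \varphi(p) = \int_{\cK^+} \exp( -\langle p, y \rangle ) \, dy
$$
is finite exactly on $\interior \cK$, is smooth there, and tends to $+\infty$ at the boundary
\cite[Sect.~I.3]{FarautKoranyi}. It is homogeneous of degree $-(d+1)$, and $\varphi(p+v) \le \varphi(p)$ for
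$v \in \cK$. Choose $v_j = (t_j, t_j V_j) \in \cK_0$, $1 \le j \le n$, maximising
$$
  \frac{\sqrt{\det \Sigma}}{\varphi(p)}, \quad \text{where} \quad
  \Sigma = \sum_{j=1}^n \bar v_j \bar v_j^T, \quad p = e - \sum_{j=1}^n v_j.
$$
This function is continuous, has compact support and is positive somewhere. Hence a maximiser exists, and for it
$\Sigma \succ 0$ and $p = (t_0, t_0 V_0) \in \interior \cK$.

The vector $y_* = -\nabla \log \varphi(p)$ is the mean of a random vector $y$ with density
$\exp(-\langle p, y \rangle)/\varphi(p)$ on $\cK^+$. By homogeneity $\langle y_*, p \rangle = d+1$, while optimality
with respect to a common scaling of all $v_j$ gives $\langle y_*, \sum_j v_j \rangle = d$. Thus,
$\langle y_*, e \rangle = 2d+1$.

Let $v \in \cK_0$ and $\langle y_*, v \rangle = 1/2$. The variable $\xi = \langle y, v \rangle$ is nonnegative and has
a log-concave density \cite{Prekopa}. Any such variable satisfies $\E \xi^k \le k! (\E \xi)^k$ for all
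$k \in \mathbb{N}$ \cite{BMP}. Consequently, for any $j$
$$
  \varphi(p + v_j - v) \le \varphi(p - v) = \varphi(p) \, \E \exp(\xi) \le 2 \varphi(p).
$$
By maximality, replacing $v_j$ with $v$ multiplies $\det \Sigma$ by at most $4$.

If $n = d$, let $N(x)$ be the largest absolute value of a coordinate of $x$ in the basis $\{ \bar v_j \}$. We have just
shown that $N(\bar v) \le 2$. If $n = 2d$, let $N(x)^2 = x^T \Sigma^{-1} x$ and $\Sigma_1 = \Sigma + \bar v \bar v^T$.
The $2d$ numbers $\bar v_j^T \Sigma_1^{-1} \bar v_j$ have sum at most $d$, so that one of them is at most $1/2$.
Replacing the corresponding $v_j$ with $v$ multiplies $\det \Sigma$ by at least $(1 + N(\bar v)^2)/2$. Hence
$N(\bar v) \le \sqrt 7$.

Thus, $N(\bar v) \le b \langle y_*, v \rangle$ on $\cK_0$, where $b = 4$ or $b = 2\sqrt 7$ respectively. By the triangle
inequality the same is true on $\cK$. For $x \in \cD_0$ add up these inequalities for $v = (1, \pm x)$ to obtain
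$N(x) \le b(2d+1)$. It remains to pass to the norm dual to $N$ and note that $2\sqrt 7 (2d+1) \le 16d$.
\end{proof}

Lemmas~\ref{lem:Criterion} and \ref{lem:Barrier} give the following result, whose order is optimal by
Proposition~\ref{prp:Upper}.

\begin{theorem} \label{thm:Generalised}
If $0 \in \interior \cD$, then there exists a generalised complete alternance of quality $1/(16d+8)$ in which all
vectors but one belong to $\cV$.
\end{theorem}

\begin{remark}
If $\cD \subseteq -\lambda \cD$, the maximal volume argument of \cite{AAK} gives such an alternance with quality
$1/((\lambda+2)d)$. The role of the barrier $\varphi$ is to remove the dependence on $\lambda$. \qed
\end{remark}

\section{Complete alternance for quadratic mappings}
\label{sect:Quadratic}

Let $A \colon \R^d \to \Sym^m$ be a linear mapping with adjoint $A^*$. Define $q(u) = A^*(uu^T)$, that is,
$\langle h, q(u) \rangle = u^T A(h) u$. In this section
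$$
  \cV = \big\{ q(u) \bigm| u \in \R^m, \: |u| = 1 \big\}, \quad
  \cD = \co \cV = \big\{ A^* X \bigm| X \succeq 0, \: \trace X = 1 \big\}.
$$
The inclusion $0 \in \interior \cD$ means that $\lambda_{\max}(A(h)) > 0$ for all $h \ne 0$. It implies that $A$ is
injective, $m \ge 2$, and $d \le m^2$.

\begin{theorem} \label{thm:Main}
There exists an absolute constant $c \in (0,1)$ such that if $0 \in \interior \cD$, then the set $\cV$ contains a
complete alternance of quality $c/\min\{m,d\}^2$. If $m \le d+1$, then it contains one of quality $1/(5000 m^2)$.
\end{theorem}

Call vectors $u_1, \ldots, u_{d+1} \in \R^m$ \textit{admissible}, if $\sum_j q(u_j) = 0$ and $\sum_j |u_j|^2 \le 1$.
By Lemma~\ref{lem:Criterion} with $t_j = |u_j|^2$, to obtain quality $1/(2L)$ it is sufficient to find admissible
vectors such that
\begin{equation} \label{eq:Goal}
  \sigma(h) \le L \sum_{j=1}^{d+1} |u_j^T A(h) u_j| \quad \forall h \in \R^d.
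\end{equation}
We do this in Section~\ref{subsect:Small} with $L = O(m^2)$ for $m \le d+1$, and in Section~\ref{subsect:Large} with
$L = O(d^2)$ for all $m$.

\subsection{Orthogonal transformations of a decomposition}

If the columns of a matrix $U$ are admissible, then so are the columns of $UO$ for any orthogonal matrix $O$. Nothing
of this kind is available in Example~\ref{ex:Astroid}. Let us show that a proper choice of $O$ makes the diagonal of
a matrix control all its entries. Denote by $\R^s_0$ the space of vectors in $\R^s$ with zero sum.

\begin{lemma} \label{lem:Entries}
Let $s \ge 2$, and let $\cL \subset \Sym^s$ be a space of traceless matrices of dimension $s-1$. For an orthogonal
matrix $O$ let $\Delta(O)$ be the absolute value of the determinant, in some fixed bases, of the mapping
$\cL \ni G \mapsto \diag(O^T G O) \in \R^s_0$. Then $\max \Delta > 0$, and for any maximiser $O$ one has
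\begin{equation} \label{eq:Entries}
  \max_{k,l} \big| (O^T G O)_{kl} \big| \le 6 \, | \diag(O^T G O) |_1 \quad \forall G \in \cL.
\end{equation}
\end{lemma}

\begin{proof}
Suppose at first that $\max \Delta > 0$. After conjugating $\cL$ one can assume that the maximiser is $I$. Then
for any $g \in \R^s_0$ there is a unique $G(g) \in \cL$ with diagonal $g$, and all operators
$T_O g = \diag(O^T G(g) O)$ satisfy $|\det T_O| \le 1$. If $O$ acts only on a set $J$ of coordinates, then the range of
$T_O - I$ lies in the space $\R^J_0$ of vectors from $\R^s_0$ supported on $J$. Hence $\det T_O$ is the determinant of
the restriction of $T_O$ to $\R^J_0$.

For a rotation by an angle $t$ in the coordinates $J = \{ k, l \}$ this determinant equals
$\cos 2t + G(e_k - e_l)_{kl} \sin 2t$. Therefore $G(e_k - e_l)_{kl} = 0$, and one can write
$$
  G(g)_{kl} = \sum_{i \ne k,l} a^i_{kl} \, g_i \quad (k \ne l).
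$$
It is sufficient to check that $|a^i_{kl}| \le 6$. Let, say, $J = \{1,2,3\}$, and put $a_1 = a^1_{23}$,
$a_2 = a^2_{13}$, $a_3 = a^3_{12}$. Take $O$ acting on $J$ with the first two columns $x = (0,1,1)^T/\sqrt 2$ and
$y = (\sqrt 2, 1, -1)^T/2$. Then
$$
  x^T G(g) x = \Big( a_1 - \frac12 \Big) g_1 \quad \forall g \in \R^J_0, \qquad
  y^T G(e_2 - e_3) y = - \frac{a_2 + a_3}{\sqrt 2}.
$$
Thus, the restriction of $T_O$ is triangular in the basis $e_1 - e_3$, $e_2 - e_3$. This gives the first of the
inequalities
$$
  \Big| a_1 - \frac12 \Big| \, |a_2 + a_3| \le \sqrt 2, \qquad \Big| a_3 - \frac12 \Big| \, |a_1 + a_2| \le \sqrt 2,
$$
and the second one follows by symmetry. Reversing $e_2$ changes the signs of $a_1$ and $a_3$, while reversing $e_1$
changes the signs of $a_2$ and $a_3$. Hence one can suppose that $a_1, a_2 \ge 0$. If $a_1 > 6$, then the second
inequality gives $a_3 > 0.26$. The left-hand side of the first one then exceeds $5.5 \cdot 0.26 > \sqrt 2$, which is
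impossible. Thus, \eqref{eq:Entries} holds true.

Let now $\cL$ be arbitrary, with a basis $G_1, \ldots, G_{s-1}$. Replace $G_i$ with
$G_i + t(e_i e_i^T - e_s e_s^T)$. For all small $t \ne 0$ the diagonals of these matrices are linearly independent, so
that \eqref{eq:Entries} holds on their span with some $O_t$. Any limit point $O$ of $O_t$ as $t \to 0$ satisfies
\eqref{eq:Entries} on $\cL$, which implies that $\Delta(O) > 0$.
\end{proof}

\begin{remark}
The inequality $\max \Delta > 0$ is a real symmetric counterpart of a lemma of Helton, Rosenthal and Wang \cite{HRW}
on diagonals of complex matrix spaces under similarity. What matters for us is that the constant in
\eqref{eq:Entries} does not depend on $s$. \qed
\end{remark}

Next we estimate how the maximal determinant depends on the matrix being decomposed.

\begin{lemma} \label{lem:Harnack}
Let $H_1, \ldots, H_{m-1} \in \Sym^m$ be linearly independent, and for $Z \succ 0$ define
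$$
  \mu(Z) = \max \Big\{ \big| \det [ u_k^T H_i u_k - u_m^T H_i u_m ]_{i,k=1}^{m-1} \big| \Bigm|
  \sum_{k=1}^m u_k u_k^T = Z \Big\}.
$$
Let $Z_0, Z_1 \succ 0$, $\trace(H_i Z_0) = 0$ for all $i$, and $S = \log( Z_0^{-1/2} Z_1 Z_0^{-1/2} )$. If
$\| S \|_F \le 1/2$, then $\mu(Z_1) \le \exp( 36 m \| S \|_F ) \, \mu(Z_0)$.
\end{lemma}

\begin{proof}
Applying a congruence one can suppose that $Z_0 = I$. For $t \in [0,1]$ the decompositions of $e^{tS}$ are given by the
columns of the matrices $U = e^{tS/2} O$ with orthogonal $O$. Denote the corresponding determinant by $J(t,O)$.

Let $\mathcal{H}_t$ be the span of the matrices $e^{tS/2} H_i e^{tS/2}$. Write $H \in \mathcal{H}_t$ as
$H^\circ + \tau I$ with traceless $H^\circ$. Since $\trace(H e^{-tS}) = 0$, one has
$\tau \trace e^{-tS} = -\trace( H^\circ (e^{-tS} - I) )$. As $\trace e^{-tS} \ge m/2$ and
$\| e^{-tS} - I \|_F \le 1$, it follows that
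\begin{equation} \label{eq:Tau}
  |\tau| \le \frac{2}{m} \| H^\circ \|_F.
\end{equation}
In particular, the traceless parts $H^\circ$ form a space of dimension $m-1$, and $|J(t,\cdot)|$ is a positive multiple
of the function $\Delta$ for this space. Hence $\mu(e^{tS}) = \max_O |J(t,O)|$ is a positive Lipschitz function of $t$.

Fix $t$ and a maximiser $O$. For $k \le m$ let $G_k \in O^T \mathcal{H}_t O$ be the matrix whose traceless part has
diagonal $e_k - m^{-1} (1, \ldots, 1)^T$. By Lemma~\ref{lem:Entries} the entries of $G_k^\circ$ are at most $12$ in
absolute value, and by \eqref{eq:Tau} those of $G_k$ are at most $36$. The matrices $G_1, \ldots, G_{m-1}$ are dual to
the functionals $G \mapsto G_{kk} - G_{mm}$, and $\sum_{k \le m} G_k = 0$. Moreover, $dU/dt = U S_1/2$ with
$S_1 = O^T S O$. Therefore Jacobi's formula yields
$$
  \frac{\partial}{\partial t} \log |J(t,O)| = \sum_{k < m} \big( (G_k S_1)_{kk} - (G_k S_1)_{mm} \big)
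  = \sum_{k=1}^m (G_k S_1)_{kk} \le 36 \sum_{k,l} |(S_1)_{kl}| \le 36 m \| S \|_F.
$$
At any point of $(0,1)$ where $\log \mu(e^{tS})$ is differentiable, its derivative equals the left-hand side.
Integration over $[0,1]$ completes the proof.
\end{proof}

\subsection{The case of small multiplicity}
\label{subsect:Small}

One cannot exchange a single vector of an admissible collection, as this destroys the equality
$\sum_j q(u_j) = 0$. We therefore reserve $m$ vectors to compensate for changes in the others. An additional factor in
the objective function keeps the reserved vectors long, and then by Lemma~\ref{lem:Harnack} the compensation costs
only a constant factor.

\begin{proposition} \label{prp:Small}
If $0 \in \interior \cD$ and $m \le d+1$, then \eqref{eq:Goal} holds for some admissible vectors with
$L = 2286 m^2$.
\end{proposition}

\begin{proof}
Put $\beta = 36m \ge 72$ and
$$
  Z = \sum_{k=1}^m u_k u_k^T, \quad
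  P = \det\big[ q(u_1) - q(u_m), \ldots, q(u_{m-1}) - q(u_m), \, q(u_{m+1}), \ldots, q(u_{d+1}) \big].
$$
Choose admissible vectors maximising $|P| (\det Z)^{2\beta}$.

\textbf{Step 1. The maximum is positive.} Since $0 \in \interior \cD$, there exists $X \succ 0$ with $A^* X = 0$ and
$\trace X = 1$. Write $X = RR^T$ with $R \in \R^{m \times (d+1)}$. The matrices $R^T A(h) R$ are traceless and form a
space of dimension $d$. By Lemma~\ref{lem:Entries}, for some $O$ the images under $q$ of the columns of $RO$ span
$\R^d$. Up to a factor, the only linear relation between these images is that their sum vanishes. Hence $P \ne 0$ for
any ordering of the columns. If $m$ linearly independent columns are put first, then also $\det Z > 0$.

\textbf{Step 2. A comparison inequality.} Let vectors $u_j'$, $j > m$, a matrix $Z' \succ 0$, and a number $r > 0$
satisfy
$$
  A^* Z' + \sum_{j > m} q(u_j') = 0, \quad \trace Z' + \sum_{j > m} |u_j'|^2 \le r, \quad \| S \|_F \le \frac12,
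$$
where $S = \log( Z^{-1/2} Z' Z^{-1/2} )$. Let $P'$ be the value of $P$ at
$u_1, \ldots, u_m, u'_{m+1}, \ldots, u'_{d+1}$. We claim that
\begin{equation} \label{eq:Comparison}
  |P'| \exp\big( 2\beta \trace S - \beta \| S \|_F \big) \le r^{d + 2\beta m} |P|.
\end{equation}
One can suppose that $P' \ne 0$. Then the orthogonal complement of the vectors $q(u_j')$ has a basis
$y_1, \ldots, y_{m-1}$. The matrices $H_i = A(y_i)$ are linearly independent, and $\trace(H_i Z') = 0$. For fixed
$u_j'$ the determinant $P$, as a function of the first $m$ vectors, is a constant multiple of the determinant from
Lemma~\ref{lem:Harnack}. Apply that lemma with $Z_0 = Z'$ and $Z_1 = Z$ (interchanging the two matrices does not change
$\| S \|_F$). It gives a decomposition of $Z'$ into $m$ rank-one matrices for which, together with the vectors $u'_j$,
the determinant is at least $|P'| \exp(-\beta \| S \|_F)$ in absolute value. After division by $\sqrt r$ these $d+1$
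vectors are admissible. Since $\det Z' = \exp(\trace S) \det Z$, maximality implies \eqref{eq:Comparison}.

\textbf{Step 3. Three variations.} Note that $\| S \|_F \le \trace S$ whenever $Z' \succeq Z$.

First, let $X \succeq 0$, $\trace X = 1$, and $A^* X = 0$. Take $Z' = Z + tX$, $u_j' = u_j$, and $r = 1+t$ with small
$t > 0$. Then \eqref{eq:Comparison} gives $\det(I + tZ^{-1}X)^\beta \le (1+t)^{d + 2\beta m}$. Letting $t \to 0$ and
recalling that $d \le m^2$ one gets
\begin{equation} \label{eq:Centred}
  \trace( Z^{-1} X ) \le 2m + \frac{d}{\beta} \le 3m.
\end{equation}

Secondly, fix $j > m$ and change only the $j$th vector, putting $u_j' = \sqrt{1-t} \, u_j$, $Z' = Z + t u_j u_j^T$,
and $r = 1$. Then $(1-t)(1 + t u_j^T Z^{-1} u_j)^\beta \le 1$ for small $t > 0$, whence
$u_j^T Z^{-1} u_j \le 1/\beta$.

Thirdly, let $w$ be any vector with $w^T Z^{-1} w = 1/\beta$. Put $u_j' = w$, $Z' = Z + u_j u_j^T - ww^T$, and $r = 1$.
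The matrix $Z^{-1/2} Z' Z^{-1/2} - I$ has at most one positive and at most one negative eigenvalue, and both lie in
$[-1/\beta, 1/\beta]$. Hence the only possibly nonzero eigenvalues of $S$ are $s_+$ and $-s_-$ with
$0 \le s_\pm \le 1.01/\beta$, and
$$
  2\beta \trace S - \beta \| S \|_F \ge \beta s_+ - 3 \beta s_- \ge -3.03.
$$
Thus, $|P'| \le 21 |P|$. Let $h_j \in \R^d$ satisfy $\langle h_j, q(u_j) \rangle = 1$ and be orthogonal to all other
columns of the determinant $P$. Then $P'/P = w^T A(h_j) w$, and since $w$ was arbitrary,
\begin{equation} \label{eq:Light}
  \| Z^{1/2} A(h_j) Z^{1/2} \| \le 21 \beta = 756 m \quad \forall j > m.
\end{equation}

\textbf{Step 4. Conclusion.} Fix $h \in \R^d$, and put $g_j = u_j^T A(h) u_j$ and $h' = h - \sum_{j > m} g_j h_j$. For
each $j > m$ the numbers $\langle h_j, q(u_k) \rangle$, $k \le m$, coincide and have sum $-1$. Therefore
$\sum_{k \le m} |\langle h', q(u_k) \rangle| \le |g|_1$, while $h'$ is orthogonal to all $q(u_j)$, $j > m$.

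Let $U = [u_1, \ldots, u_m]$. The matrices $U^T A(y) U$ with $y$ orthogonal to all $q(u_j)$, $j > m$, are traceless and
form a space of dimension $m-1$. Replacing $U$ with $UO$ preserves both admissibility and $Z$. Hence $O = I$ maximises
$\Delta$ for this space, and by Lemma~\ref{lem:Entries}
$$
  \| Z^{1/2} A(h') Z^{1/2} \| = \| U^T A(h') U \| \le 6m |g|_1.
$$
Together with \eqref{eq:Light} this gives $\| Z^{1/2} A(h) Z^{1/2} \| \le 762 m |g|_1$.

Finally, let $x \in \cD_0$. Then $\pm x = A^* X_\pm$ for some $X_\pm \succeq 0$ of trace one, and \eqref{eq:Centred}
applies to $X = (X_+ + X_-)/2$. Consequently,
$$
  \langle h, x \rangle = \frac12 \trace\big( A(h) (X_+ - X_-) \big)
  \le \| Z^{1/2} A(h) Z^{1/2} \| \trace( Z^{-1} X ) \le 2286 m^2 |g|_1,
$$
as required.
\end{proof}

\subsection{Rank reduction}

If $m > d+1$, then admissible vectors cannot span $\R^m$, and one has to choose the subspace in which they lie.
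Lemma~\ref{lem:Barrier} will reduce the problem to matrices of order $3d+1$. Our next aim is to pass from the order
$3d+1$ to the order $d+1$ required in Lemma~\ref{lem:Entries}, keeping the matrices traceless and losing only a
constant factor in their norms. There is no room to spare here, since the space
$\{ e_1 y^T + y e_1^T \mid y \perp e_1 \} \subset \Sym^{d+1}$ admits no injective traceless compression of order $d$.

We start with a selection lemma. Its proof adapts the upper barrier argument of \cite{BSS}.

\begin{lemma} \label{lem:Selection}
Let $\eta \in (0,1)$, $\varepsilon = 10^{-6} \eta^4$, and $d \le 2n$. Let $C_1, \ldots, C_d \in \R^{M \times n}$ be such
that $C(h) = \sum_i h_i C_i$ satisfies $\| C(h) \|_F \le |h|$ for all $h$. Put $\Lambda = n^{-1} \sum_i C_i C_i^T$. Then
for any integer $1 \le k \le \varepsilon n$ there exist orthonormal $z_1, \ldots, z_k \in \R^n$ such that
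$$
  \sum_{a=1}^k |C(h) z_a|^2 \le ( \| \Lambda \| + \eta ) |h|^2 \quad \forall h, \qquad
  \sum_{i=1}^d |C_i z_a|^2 \le 10 \trace \Lambda \quad \forall a.
$$
\end{lemma}

\begin{proof}
Denote $\lambda = \| \Lambda \|$ and note that $\lambda \le \trace \Lambda \le 2$. Let $R(z) \in \Sym^d$ be the Gram
matrix of the vectors $C_i z$. Put $\tau = 200/\eta$ and $b_a = \lambda + \eta/2 + a\tau/n$, so that
$b_k \le \lambda + \eta$. We choose the vectors one by one in such a way that $\trace R(z_a) \le 10 \trace \Lambda$ and
the matrices $\Gamma_a = R(z_1) + \ldots + R(z_a)$ satisfy
\begin{equation} \label{eq:Invariant}
  \Gamma_a \prec b_a I, \quad \trace ( b_a I - \Gamma_a )^{-1} \le d/b_0.
\end{equation}
This is obvious for $a = 0$, and for $a = k$ it proves the lemma.

Suppose that $a < k$ vectors have been chosen. Their orthogonal complement has dimension
$n_1 \ge (1 - \varepsilon) n$. Let $z$ be the sum of the vectors of an orthonormal basis of this complement, taken with
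independent random signs and divided by $\sqrt{n_1}$. Then $|z| = 1$ and $\E zz^T \preceq I/n_1$, so that $R = R(z)$
satisfies $\E R \preceq (2/n) I$ and $\E \trace R \le 2 \trace \Lambda$.

Furthermore, $\| R \| = \| \Xi \|$, where $\Xi = \sum_i C_i z z^T C_i^T$ and
$\| \E \Xi \| \le \lambda + 4\varepsilon$. The $(r,s)$ entry of $\Xi$ equals $z^T F_{rs} z$ with
$F_{rs} = \sum_i C_i^T e_r e_s^T C_i$, and its variance is at most $2 \| F_{rs} \|_F^2/n_1^2$. Since the Gram matrix of
$C_1, \ldots, C_d$ does not exceed $I$, one has
$$
  \E \| \Xi - \E \Xi \|_F^2 \le \frac{2}{n_1^2} \sum_{r,s} \| F_{rs} \|_F^2
  = \frac{2}{n_1^2} \sum_{i,j} \big( \trace C_i^T C_j \big)^2 \le \frac{2d}{n_1^2} \le \frac{16}{n} \le 16 \varepsilon.
$$
Put $N = ( b_{a+1} I - \Gamma_a )^{-1}$ and $N_0 = N - I/b_{a+1} \succeq 0$. By \eqref{eq:Invariant} one has
$\trace N_0 \le d/b_0 - d/b_{a+1} \le 8 n \varepsilon \tau/\eta^2$. Observe that
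$4\varepsilon + \sqrt{80 \varepsilon} \le \eta/4$ and $80 \varepsilon \tau/\eta^2 \le \eta/20$. Hence by Markov's
inequality each of the four inequalities
$$
  \trace R \le 10 \trace \Lambda, \quad \| R \| \le \lambda + \frac{\eta}{4}, \quad
  \trace( N_0 R ) \le \frac{\eta}{20}, \quad \trace( N^2 R ) \le \frac{10}{n} \trace N^2
$$
fails with probability at most $1/5$. Take as $z_{a+1}$ a vector satisfying all of them. Then
$$
  \| N^{1/2} R N^{1/2} \| = \| R^{1/2} N R^{1/2} \| \le \frac{\lambda + \eta/4}{\lambda + \eta/2} + \trace( N_0 R )
  \le 1 - \frac{\eta}{20}.
$$
Therefore $\Gamma_{a+1} \prec b_{a+1} I$ and
$$
  \trace ( b_{a+1} I - \Gamma_{a+1} )^{-1} \le \trace N + \frac{20}{\eta} \trace( N^2 R )
  \le \trace N + \frac{\tau}{n} \trace N^2 \le \trace ( b_a I - \Gamma_a )^{-1},
$$
which completes the induction step.
\end{proof}

Let $\cL \subset \Sym^M$ be a space of traceless matrices and $\gamma > 0$. Call a matrix $T \in \R^{M \times s}$
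\textit{a $\gamma$-compression} of $\cL$ of order $s$, if $\| T \| \le 1$ and
$$
  \trace( T^T G T ) = 0, \quad \| T^T G T \|_F \ge \gamma \| G \|_F \quad \forall G \in \cL.
$$

\begin{lemma} \label{lem:OneStep}
There exist absolute constants $\varepsilon_0, \gamma_0 > 0$ such that any $d$-dimensional space
$\cL \subset \Sym^M$ of traceless matrices has a $\gamma_0$-compression of order $M - k$, provided
$1 \le k \le \varepsilon_0 M$ and $M - k \ge d+1$.
\end{lemma}

\begin{proof}
Put $\delta = 10^{-5}$ and $\eta = \delta/2$. Let $\varepsilon$ be as in Lemma~\ref{lem:Selection}, and let
$\varepsilon_0 = \varepsilon/(1 + 160/\delta)$. Fix an orthonormal basis $B_1, \ldots, B_d$ of $\cL$.

We will construct $Y \in \R^{M \times k}$ and $Z \in \R^{M \times p}$, $p \ge k$, such that the columns of $[Y, Z]$ are
orthonormal. For $Q \in \R^{p \times k}$ with orthonormal columns denote $Y_1 = ZQ$, and let $\Pi$ be the orthogonal
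projection whose kernel is the range of $Y - Y_1$. The construction will ensure that for some
$\gamma \ge \sqrt \delta$
\begin{equation} \label{eq:TwoConditions}
  \| \Pi G \Pi \|_F \ge \gamma \| G \|_F \quad \forall G \in \cL, \ \forall Q, \qquad
  \frac{4}{p} \sum_{i=1}^d \| Z^T B_i Y \|_F^2 \le \frac{\gamma^2}{4}.
\end{equation}

Let us first deduce the lemma from \eqref{eq:TwoConditions}. The matrix $X_0 = I + Y Y_1^T + Y_1 Y^T$ satisfies
$\Pi \preceq X_0 \preceq 2\Pi$ and $\trace( B_i X_0 ) = 2 \trace( Q^T Z^T B_i Y )$. The entries of a uniformly
distributed $Q$ are uncorrelated and have variance $1/p$. Hence by \eqref{eq:TwoConditions} one has
$\sum_i ( \trace B_i X_0 )^2 \le \gamma^2/4$ for some $Q$, and for this $Q$
$$
  | \trace( G X_0 ) | \le \frac{\gamma}{2} \| G \|_F \le \frac12 \| \Pi G \Pi \|_F \quad \forall G \in \cL.
$$
Consequently, there exists $E \in \Pi \cL \Pi$ with $\| E \|_F \le 1/2$ and $\trace( G X_0 ) = \trace( G E )$ on $\cL$.
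The matrix $X = X_0 - E$ is orthogonal to $\cL$, and $\Pi/2 \preceq X \preceq 3 \Pi$. Any
$T \in \R^{M \times (M-k)}$ with $TT^T = X/3$ is then a $(\gamma/6)$-compression. It remains to construct $Y$ and $Z$.

\textbf{Case I.} Suppose that $\| \sum_i B_i^2 \| \le (1/2 - \delta) M$. Put $p = 160 k/\delta$. Apply
Lemma~\ref{lem:Selection} with $C_i = B_i$ and $n = M$ to obtain $k + p$ vectors, and let them be the columns of
$[Y, Z]$. The kernel of $\Pi$ lies in their span. Therefore
$$
  \| \Pi G \Pi \|_F^2 \ge \| G \|_F^2 - 2 \| G (I - \Pi) \|_F^2 \ge \delta \| G \|_F^2 \quad \forall G \in \cL.
$$
Moreover, $\sum_i \| B_i Y \|_F^2 \le 10 k$, since $\trace \Lambda \le 1$. Thus, \eqref{eq:TwoConditions} holds with
$\gamma = \sqrt \delta$.

\textbf{Case II.} Suppose that $\sum_i |B_i e|^2 > (1/2 - \delta) M$ for a unit vector $e$. Write each $G \in \cL$ as
$$
  G = \alpha e e^T + e g^T + g e^T + G', \quad g \perp e, \quad G' e = 0.
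$$
Then $\| G' \|_F^2 = \| G \|_F^2 - 2 |Ge|^2 + \alpha^2$. Since $\sum_i ( e^T B_i e )^2 \le 1$, one has
$$
  \sum_i \| B_i' \|_F^2 \le d - (1 - 2\delta) M + 1 \le 2 \delta M.
$$
The inequality $M - k \ge d+1$ allows one to choose the columns of $Y$ orthogonal to $e, B_1 e, \ldots, B_d e$. The
orthogonal complement of $e$ and these columns has dimension $n = M - k - 1 \ge \max\{ d, M/2 \}$. Apply
Lemma~\ref{lem:Selection} to the restrictions $C_i$ of the operators $B_i'$ to this complement. Here
$\| \Lambda \| \le \trace \Lambda \le 4\delta$, and we obtain $Z$ with $p = k$ columns such that
$$
  \| G' Z \|_F^2 \le 5 \delta \| G \|_F^2 \quad \forall G \in \cL, \qquad \sum_i \| B_i' Z \|_F^2 \le 40 \delta k.
$$
Since $Z^T B_i Y = Z^T B_i' Y$, the second condition in \eqref{eq:TwoConditions} holds with $\gamma = 1/4$.

To check the first one, note that $\Pi e = e$ and $|\Pi y|^2 = |y|^2 - |(Y - Y_1)^T y|^2/2$. Hence
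$|\Pi y|^2 \ge |y|^2/2$ whenever $Y^T y = 0$ or $Y_1^T y = 0$. In particular, $|\Pi g|^2 \ge |g|^2/2$. Let
$G'' = (I - Y_1 Y_1^T) G' (I - Y_1 Y_1^T)$. The same estimate applied to the columns of $G''$ and then to those of
$G'' \Pi$ gives $\| \Pi G'' \Pi \|_F \ge \| G'' \|_F/2$. Thus, for $\widetilde G = G - G' + G''$ one has
$$
  \| \Pi \widetilde G \Pi \|_F^2 = \alpha^2 + 2 |\Pi g|^2 + \| \Pi G'' \Pi \|_F^2 \ge \frac14 \| \widetilde G \|_F^2,
  \qquad \| G - \widetilde G \|_F^2 \le 2 \| G' Y_1 \|_F^2 \le 10 \delta \| G \|_F^2.
$$
Consequently, $\| \Pi G \Pi \|_F \ge ( \frac12 - \frac32 \sqrt{10 \delta} ) \| G \|_F \ge \frac14 \| G \|_F$.
\end{proof}

\begin{proposition} \label{prp:Rank}
There exists an absolute constant $\gamma_1 > 0$ such that any $d$-dimensional space $\cL \subset \Sym^{3d+1}$ of
traceless matrices has a $\gamma_1$-compression of order $d+1$.
\end{proposition}

\begin{proof}
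If $\varepsilon_0 d \ge 1$, apply Lemma~\ref{lem:OneStep} repeatedly, each time replacing $\cL$ with $T^T \cL T$. Take
$k = \lfloor \varepsilon_0 d \rfloor \ge \varepsilon_0 d/2$, with a smaller $k$ at the last step if necessary. The order
$d+1$ is reached in at most $\lceil 4/\varepsilon_0 \rceil$ steps, and the product of the compressions is the required
one.

For each of the finitely many remaining $d$ we use compactness of the set of orthonormal systems
$B = (B_1, \ldots, B_d)$ of traceless matrices in $\Sym^{3d+1}$. It is sufficient to find a constant that is valid near
a given $B$. Put $q_B(u) = ( u^T B_i u )_{i=1}^d$. Every nonzero traceless symmetric matrix has a positive eigenvalue.
Hence $0 \in \interior \co \{ q_B(u_j) \}$ for some finite family of unit vectors $u_j$. The polynomial
$\det[ q_B(w_1), \ldots, q_B(w_d) ]$ is not identically zero, so that after a small perturbation any $d$ of the vectors
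$q_B(u_j)$ are linearly independent. By Carath\'eodory's theorem some $d+1$ of them then form a complete alternance.

The same $d+1$ vectors $u_j$ give a complete alternance for all nearby systems, and the barycentric coordinates
$t_j > 0$ of zero vary continuously. The matrix $T = [ \sqrt{t_1} u_1, \ldots, \sqrt{t_{d+1}} u_{d+1} ]$ is a
compression, because $G \mapsto \diag( T^T G T )$ is injective. By continuity its constant is locally bounded away from
zero.
\end{proof}

\subsection{The case of arbitrary multiplicity}
\label{subsect:Large}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
For $m \le d+1$ the claim follows from Proposition~\ref{prp:Small}. It remains to obtain \eqref{eq:Goal} with
$L = O(d^2)$ for any $m$.

Apply Lemma~\ref{lem:Barrier} with $n = 2d$ and represent $V_0$ as a convex combination of $d+1$ points of $\cV$.
Absorbing the weights into the vectors one obtains a matrix $R = [ w_1, \ldots, w_{3d+1} ]$ such that
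$\| R \|_F = 1$, $\sum_j q(w_j) = 0$, and
$$
  \sigma(h) \le 16 d \, \big| \diag( R^T A(h) R ) \big| \le 16 d \, \| R^T A(h) R \|_F \quad \forall h \in \R^d.
$$
Thus, the matrices $R^T A(h) R$ are traceless and form a space $\cL$ of dimension $d$. Let $T$ be its compression from
Proposition~\ref{prp:Rank}, and let $O$ be a maximiser from Lemma~\ref{lem:Entries} for the space $T^T \cL T$. The
columns $u_1, \ldots, u_{d+1}$ of $U = RTO$ are admissible, and
$$
  \sigma(h) \le \frac{16 d}{\gamma_1} \| U^T A(h) U \|_F
  \le \frac{96 \, d (d+1)}{\gamma_1} \sum_{j=1}^{d+1} | u_j^T A(h) u_j |.
$$
This is \eqref{eq:Goal}.
\end{proof}

\begin{remark}
A Hermitian form on $\mathbb{C}^m$ is a real quadratic form on $\R^{2m}$. Therefore the first assertion of
Theorem~\ref{thm:Main} also holds for Hermitian matrices, with $c/4$ in place of $c$. \qed
\end{remark}

\section{Semidefinite minimax and Chebyshev problems}
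\label{sect:Applications}

In this section all mappings are continuously differentiable, and $c$ is the constant from Theorem~\ref{thm:Main}.

\subsection{Minimisation of the largest eigenvalue}

Let $H \colon \R^d \to \Sym^l$, and consider the problem
\begin{equation} \label{prob:Eigen}
  \min_x \: F(x) = \lambda_{\max}( H(x) ) = \max_{|\omega| = 1} \omega^T H(x) \omega.
\end{equation}

\begin{theorem} \label{thm:Eigen}
Let the first order growth condition for problem \eqref{prob:Eigen} hold at $x_*$, and let $m$ be the multiplicity of
the largest eigenvalue of $H(x_*)$. Then this eigenvalue has unit eigenvectors $\omega_1, \ldots, \omega_{d+1}$ such
that the gradients of the functions $\omega_j^T H(\cdot) \omega_j$ at $x_*$ form a complete alternance, and for every
norm $\nu$ the maximum of these functions has growth constant at least $c \rho_\nu/\min\{m,d\}^2$ at $x_*$.
\end{theorem}

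\begin{proof}
Let the columns of $Q \in \R^{l \times m}$ be an orthonormal basis of the eigenspace. The active indices are
$\omega = Qu$ with $|u| = 1$, and the corresponding gradients are the vectors $q(u)$ for
$A(h) = Q^T ( DH(x_*) h ) Q$. It remains to apply Theorem~\ref{thm:Main}.
\end{proof}

\subsection{Nonlinear semidefinite programming}

Let $d \ge 2$, $f \colon \R^d \to \R$, and $G \colon \R^d \to \Sym^l$. Consider the problem
\begin{equation} \label{prob:SDP}
  \min \: f(x) \quad \text{subject to} \quad G(x) \preceq 0.
\end{equation}
Robinson's constraint qualification (RCQ) at a feasible point $x_*$ means that $G(x_*) + DG(x_*) h \prec 0$ for some
$h$. A complete alternance for this problem consists of $\nabla f(x_*)$ and the gradients of $d$ functions
$\omega_j^T G(\cdot) \omega_j$ with unit vectors $\omega_j \in \ker G(x_*)$ \cite[Sect.~2.4.3]{Dolgopolik20}.

\begin{theorem} \label{thm:SDP}
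Let RCQ and the first order growth condition for problem \eqref{prob:SDP} hold at $x_*$, and let
$m = \dim \ker G(x_*)$. Then there exist unit vectors $\omega_1, \ldots, \omega_d \in \ker G(x_*)$ that define a
complete alternance and are such that for every norm $\nu$ the growth constant at $x_*$ of the problem
\begin{equation} \label{prob:Cuts}
  \min \: f(x) \quad \text{subject to} \quad \omega_j^T G(x) \omega_j \le 0, \quad j \in \{ 1, \ldots, d \},
\end{equation}
is at least $c \rho_\nu/( 3 \min\{m,d\}^2 )$.
\end{theorem}

\begin{proof}
Note that $m \ge 1$, since a smooth function cannot have first order growth at an interior point of the feasible set.
Let the columns of $Q$ be a basis of $\ker G(x_*)$, and put $A(z) = Q^T ( DG(x_*) z ) Q$ and $a = \nabla f(x_*)$. Under
RCQ the contingent cone to the feasible set is $\{ z \mid A(z) \preceq 0 \}$
\cite[Corollary~2.91 and Sect.~5.3]{BonnansShapiro}. Hence
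\begin{equation} \label{eq:LinGrowth}
  \langle a, z \rangle \ge \rho_\nu \, \nu(z) \quad \text{whenever} \quad A(z) \preceq 0.
\end{equation}
By RCQ there is $h_0$ with $A(h_0) \prec 0$. Rescaling $h_0$ and changing the basis $Q$ one can suppose that
$\langle a, h_0 \rangle = 1$ and $A(h_0) = -I$.

Let $h \perp a$ and $\lambda = \lambda_{\max}( A(h) )$. Inequality \eqref{eq:LinGrowth} for $z = h_0$ and
$z = h + \lambda h_0$ gives $\rho_\nu \nu(h_0) \le 1$ and $\rho_\nu \nu( h + \lambda h_0 ) \le \lambda$. Therefore
$\lambda_{\max}( A(h) ) \ge \rho_\nu \nu(h)/2$ on the $(d-1)$-dimensional space $a^\perp$. Apply Theorem~\ref{thm:Main}
to the restriction of $A$ to this space, and put $\theta = c/\min\{m,d\}^2$. We obtain unit vectors
$u_1, \ldots, u_d$, which do not depend on $\nu$, such that
$$
  \max_j u_j^T A(h) u_j \ge \frac{\theta \rho_\nu}{2} \nu(h) \quad \forall h \perp a.
$$

Put $\omega_j = Q u_j/|Q u_j|$. Let $z$ satisfy the linearised constraints of problem \eqref{prob:Cuts}, that is,
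$u_j^T A(z) u_j \le 0$ for all $j$. Write $z = t h_0 + h$ with $t = \langle a, z \rangle$ and $h \perp a$. Then
$t \ge \max_j u_j^T A(h) u_j \ge \theta \rho_\nu \nu(h)/2$, and
$$
  \rho_\nu \nu(z) \le t + \frac{2t}{\theta} \le \frac{3}{\theta} \langle a, z \rangle.
$$
The contingent cone to the feasible set of \eqref{prob:Cuts} lies in the linearised cone, so that the estimate of the
growth constant follows. The last inequality also shows that no $z \ne 0$ has nonpositive inner products with all
$d+1$ gradients. Hence they form a complete alternance.
\end{proof}

\subsection{Chebyshev problems in the spectral norm}

Let $H \colon \R^d \to \R^{k \times l}$ and $\Psi \in \R^{k \times l}$. Consider the problem
\begin{equation} \label{prob:Cheb}
  \min_x \: F(x) = \| H(x) - \Psi \| = \max_{|\xi| = |\zeta| = 1} \xi^T ( H(x) - \Psi ) \zeta.
\end{equation}

\begin{theorem} \label{thm:Cheb}
Let the first order growth condition for problem \eqref{prob:Cheb} hold at $x_*$, let $F(x_*) > 0$, and let $m$ be the
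multiplicity of the largest singular value of $H(x_*) - \Psi$. Then some $d+1$ pairs $(\xi_j, \zeta_j)$ of
corresponding singular vectors define a complete alternance of quality $c/\min\{m,d\}^2$.
\end{theorem}

\begin{proof}
By the singular value decomposition the active pairs are $( Q_1 u, Q_2 u )$ with $u \in \R^m$, $|u| = 1$, where $Q_1$
and $Q_2$ have orthonormal columns. Apply Theorem~\ref{thm:Main} with $A(h)$ equal to the symmetric part of
$Q_1^T ( DH(x_*) h ) Q_2$.
\end{proof}

Let us show that the exponent $2$ cannot be improved.

\begin{example} \label{ex:Sharp}
Let $m \ge 2$ and $d = \lfloor m^2/4 \rfloor$. Identify $\R^d$ with the space of matrices $X$ of size
$\lfloor m/2 \rfloor \times \lceil m/2 \rceil$, and put
$$
  H(X) = \begin{pmatrix} I & X \\ X^T & I \end{pmatrix} \in \Sym^m, \quad \Psi = 0.
$$
Both problems \eqref{prob:Eigen} and \eqref{prob:Cheb} have the objective function $F(X) = 1 + \| X \|$. At $X = 0$ the
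first order growth condition holds, the multiplicity equals $m$, and the subdifferential is symmetric. By
Proposition~\ref{prp:Upper} no complete alternance has quality greater than $1/\lfloor m^2/4 \rfloor$. Note that
$\min\{m,d\} = m$ for $m \ge 4$. \qed
\end{example}

\begin{corollary} \label{cor:Sharp}
Let $\theta_m$ be the supremum of all $\theta$ such that in every problem \eqref{prob:Eigen}, with any number of
variables, a complete alternance of quality $\theta$ exists at each point of first order growth with multiplicity
$m \ge 2$. Then
$$
  \frac{c}{m^2} \le \theta_m \le \frac{1}{\lfloor m^2/4 \rfloor}.
$$
The same is true for problems \eqref{prob:Cheb} with $F(x_*) > 0$.
\end{corollary}

\begin{remark}
The corollary concerns certificates that are valid for all norms. For the Euclidean norm alone the example gives less.
Its growth constant is $\lfloor m/2 \rfloor^{-1/2}$, and all active gradients lie in the Euclidean unit ball. By
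Proposition~\ref{prp:Upper} applied to this ball, a complete alternance certifies a constant of at most $1/d$. Thus, the
worst Euclidean loss for multiplicity $m$ has order between $m^{3/2}$ and $m^2$. \qed
\end{remark}

\section{Conclusions}

We studied the fraction of the first order growth constant that can be certified by a complete alternance. In general
minimax problems this fraction may be arbitrarily small, although it has the optimal order $1/d$ once a single vector
is allowed to be a convex combination of gradients. In the three classes of semidefinite problems considered above no
such relaxation is needed to obtain a polynomial bound: $d+1$ scalar functions always retain the fraction
$c/\min\{m,d\}^2$ up to an absolute factor. For eigenvalue and spectral norm problems the order $m^{-2}$ is exact.

Two questions remain open. The first is whether quality $c/d$ is attainable for every multiplicity;
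Theorem~\ref{thm:Main} gives it only when $d$ is comparable with $m^2$. The second is whether a similar bound holds when
an eigenvalue objective is combined with a semidefinite constraint. In that case the alternance is drawn from two
quadratic families, which the rotations in Lemma~\ref{lem:Entries} cannot mix.

\end{document}
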